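# Metric regularity relative to a cone in non-Asplund ranges: a sharp continuity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Ngai, Tron and Théra gave a coderivative condition for the metric regularity, relative to a cone, of closed convex-valued multifunctions between Asplund spaces. Using $\varepsilon$-coderivatives, we extend it to arbitrary Banach ranges without any Lipschitz assumption. The Asplund property of the range is replaced by a bound on the noncompactness of the images of small sets $A$. Either this noncompactness vanishes, or it is at most $\omega(\operatorname{diam}A)$, where $\int_0^1(t/\omega(t))^p\,dt/t=\infty$ and $p$ is a convexity exponent of the domain. We then obtain their estimate of the modulus, as well as a necessary and sufficient criterion. The integral condition is optimal when the domain is an infinite-dimensional Hilbert space, $\ell_q$ or $L_q[0,1]$, $1<q<\infty$. In the Hilbert case, $\omega(t)=t\log^\theta(1/t)$, $\theta\ge0$, is admissible exactly when $\theta\le1/2$.

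**Keywords** Relative metric regularity · Directional metric regularity · Coderivative · Non-Asplund space · Measure of noncompactness

**Mathematics Subject Classification** 49J52 · 49J53 · 46B20 · 90C30

## 1 Introduction and preliminaries

Many constraint systems can be written as an inclusion

$$y\in F(x),\qquad (x,y)\in X\times Y, \tag{1.1}$$

and metric regularity estimates the distance to the solutions of (1.1) by the residual [9, 13]. Often such an estimate holds only when $y$ is perturbed in certain directions. This led to directional regularity [1], to Ioffe's relative regularity [8], and to regularity relative to a cone [6].

**Notation**

All spaces are real Banach spaces, and products carry the sum norm. We write $B(x,r)$ for an open ball, and $B_Y$, $S_Y$ for the closed unit ball and the unit sphere of $Y$. A multifunction is *closed* if its graph is closed. Throughout, $C\ne\{0\}$ is a cone in $Y$, not necessarily convex, and

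$$C(\delta):=\{w\in Y: d(w,C)\le\delta\|w\|\}.$$

**Definition 1.1** ([6]) A multifunction $F:X\rightrightarrows Y$ is *metrically regular relative to $C$* at $(x_0,y_0)\in\operatorname{gph}F$ with modulus $\tau>0$ if there is $\delta>0$ such that

$$d(x,F^{-1}(y))\le\tau\, d(y,F(x)) \tag{1.2}$$

whenever $(x,y)\in B((x_0,y_0),\delta)$, $y\in F(x)+C(\delta)$ and $d(y,F(x))<\delta$. The infimum of such $\tau$ is denoted by $\operatorname{reg}_CF(x_0,y_0)$.

In [6], $F^{-1}(y)$ is intersected with a set that contains it, so the two formulations agree. The choice $C=Y$ gives ordinary metric regularity.

Ngai and Théra [7] proved a sufficient coderivative condition for the directional regularity of pseudo-Lipschitz convex-valued multifunctions. Ngai, Tron and Théra [6, Theorem 5.1] extended it to cones and removed the pseudo-Lipschitz property. Both theorems require $Y$ to be Asplund, which excludes constraints with values in $C[0,1]$, $L_1$ or $L_\infty$. For ordinary regularity in such spaces there are conditions in terms of the larger approximate coderivative [9], and results for strongly compactly Lipschitzian mappings [10]. Closest to our aim is the work of Mordukhovich and Nghia [14] on Lipschitz cone-constrained systems with an arbitrary Banach image space, directed at semi-infinite programming.

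Our main result, Theorem 4.1, concerns closed convex-valued multifunctions on an Asplund space. It contains the theorem of [6], read as in Remark 4.1, and it allows $Y$ to be any Banach space under either of the hypotheses (H2), (H3) of Section 2. These cover, for instance, $F(x)=f_1(x)+f_2(x)-K$ on a Hilbert space, where $K$ is closed and convex, $f_1$ has modulus of continuity $t\sqrt{\log(1/t)}$, and $f_2$ is merely continuous and compact. Theorem 5.1 shows that, in infinite dimensions, no larger power of the logarithm is allowed. We know of no earlier threshold of this kind, even for $C=Y$.

Several ideas are borrowed. Step 4 in Section 3 adapts the fork argument behind Bourgain's theorem on trees [3]; see Kloeckner [11]. An integral condition of the same shape governs the large-scale compression of trees in Tessera's work [18]. Lemma 4.1 is a variant of the convexity argument in [6, 7], and the penalty used in Section 4 is in the spirit of Clarke and Ledyaev [4].

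Section 2 collects the tools and hypotheses. Section 3 proves a multiplier rule for arbitrary ranges. Section 4 derives the coderivative characterizations, and Section 5 proves their sharpness.

## 2 Definitions, hypotheses and tools

For $\pi\in S$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* [13] is

$$N_\varepsilon(S,\pi):=\Big\{\pi^*:\ \limsup_{S\ni\pi'\to\pi}\frac{\langle\pi^*,\pi'-\pi\rangle}{\|\pi'-\pi\|}\le\varepsilon\Big\},$$

and the *$\varepsilon$-coderivative* is

$$D^*_\varepsilon F(x,v)(y^*):=\{x^*:(x^*,-y^*)\in N_\varepsilon(\operatorname{gph}F,(x,v))\}.$$

For $\varepsilon=0$ these are the Fréchet objects. Changing $y^*$ by $e^*$ increases $\varepsilon$ by at most $\|e^*\|$. If $F(x)$ is convex and $x^*\in D^*_\varepsilon F(x,v)(y^*)$, then

$$\langle y^*,v'-v\rangle\ge-\varepsilon\|v'-v\|\qquad(v'\in F(x)). \tag{2.1}$$

We write $\partial$ for the Fréchet subdifferential, and $\partial_\varepsilon\rho$ for the $\varepsilon$-subdifferential of a convex function $\rho$ in the sense of convex analysis. We use three classical results.

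- *Ekeland's principle* [5]. Let $\varphi$ be lower semicontinuous and bounded below on a complete metric space, let $\varphi(e)<\infty$ and $\mu>0$. Then some $\bar e$ satisfies $\varphi(\bar e)+\mu d(\bar e,e)\le\varphi(e)$ and minimizes $\varphi+\mu d(\cdot,\bar e)$.
- *Fuzzy sum rule* [13, Theorem 2.33]. On an Asplund space, let $\varphi$ be lower semicontinuous, let $\psi$ be Lipschitz, and let $\varphi+\psi$ have a finite local minimum at $\bar x$. For each $\kappa>0$ there are $x_1,x_2\in B(\bar x,\kappa)$ with $|\varphi(x_1)-\varphi(\bar x)|<\kappa$ and $0\in\partial\varphi(x_1)+\partial\psi(x_2)+\kappa B_{X^*}$.
- *Minimax theorem* [17]. If $Z\subset Y$ is nonempty and convex, and $M\subset Y^*$ is nonempty, convex and weak\* compact, then $\inf_{w\in Z}\max_{y^*\in M}\langle y^*,w\rangle=\sup_{y^*\in M}\inf_{w\in Z}\langle y^*,w\rangle$.

**Lemma 2.1** *Let $X$ be Asplund, let $F$ be closed, and let $\mu,\nu\ge0$. Suppose that $(x',v')$ is a local minimizer on $\operatorname{gph}F$ of $\langle y^*,v\rangle+\mu\|x-x'\|+\nu\|v-v'\|$. Then for each $\gamma>0$ there are $(x,v)\in\operatorname{gph}F\cap B((x',v'),\gamma)$ and $x^*\in D^*_{\nu+\gamma}F(x,v)(y^*)$ with $\|x^*\|\le\mu+\gamma$.*

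*Proof.* Put $\theta=\gamma/2$. Choose $s<\gamma/2$ such that minimality holds for $\|x-x'\|,\|v-v'\|\le s$. Set
$$h(v)=\langle y^*,v-v'\rangle+(\nu+\theta)\|v-v'\|,$$
and let $\varphi$ be the lower semicontinuous envelope of $x\mapsto\inf\{h(v):v\in F(x),\ \|v-v'\|\le s\}$. Then $\varphi(x')=0$, and $\varphi+\mu\|\cdot-x'\|$ has a local minimum at $x'$.

For small $\kappa>0$, the sum rule gives $x_1\in B(x',\kappa)$ with $|\varphi(x_1)|<\kappa$, and $x^*\in\partial\varphi(x_1)$ with $\|x^*\|\le\mu+\theta$. For small $s_1>0$, the function
$$\Theta(x,v)=h(v)-\langle x^*,x-x_1\rangle+\theta\|x-x_1\|$$
has infimum $\varphi(x_1)$ on the part of $\operatorname{gph}F$ where $\|x-x_1\|\le s_1$ and $\|v-v'\|\le s$. It has a minimizing sequence $(x_k,v_k)$ with $x_k\to x_1$.

The minimality of $(x',v')$ gives $\theta\|v_k-v'\|\le(1+\mu)\kappa+o(1)$. Hence $\|v_k-v'\|\le s/2$ for large $k$, if $\kappa$ is small. Ekeland's principle, started at $(x_k,v_k)$ with $k$ large, gives a point $(x,v)$ at which neither constraint is active and which minimizes $\Theta+\theta\|\cdot-(x,v)\|$. Thus $(x^*,-y^*)$ is a $(\nu+2\theta)$-normal there. □

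The next notion is a functional form of Rolewicz's property $(\beta)$ [16] with a modulus of power type.

**Definition 2.1** The space $X$ has *convexity exponent* $p\in(1,\infty)$ if there are a convex function $\Phi:B_X\to[0,1]$ and $c>0$ such that, for all $u\in B_X$ and $\sigma>0$, the set
$$E(u,\sigma):=\Big\{u'\in B_X:\ \Phi(u)+\Phi(u')-2\Phi\Big(\frac{u+u'}2\Big)<c\sigma^p\Big\}$$
is a finite union of sets of diameter at most $\sigma$.

Suppose that an equivalent norm satisfies $\|\frac{u+u'}2\|^p+c'\|u-u'\|^p\le\frac12(\|u\|^p+\|u'\|^p)$ with $c'>0$. Then a multiple of its $p$th power serves as $\Phi$. So Hilbert spaces have exponent $2$, $L_q$ has exponent $\max\{2,q\}$ for $1<q<\infty$ [2], and every superreflexive space has some exponent [15].

The space $\ell_p$ has exponent $p$ for every $p\in(1,\infty)$. Indeed, take $\Phi=\|\cdot\|^p$ and let $Q_n$ be the tail projections. By convexity in each coordinate, the expression defining $E(u,\sigma)$ is at least $(1-2^{1-p})\|Q_nu'\|^p-o(1)$ as $n\to\infty$, uniformly in $u'$. For a small $c=c(p)$ and large $n$, we get $\|Q_nu'\|\le\sigma/4$ on $E(u,\sigma)$. The first $n$ coordinates range over a totally bounded set, which gives the required covering.

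A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

Fix open neighborhoods $U$ of $x_0$ and $V$ of $y_0$. For $A\subset U$, let $\chi(A)$ be the infimum of all $\eta>0$ for which there is a finite set $A_0\subset\operatorname{cl}A$ with the following property:

$$\text{for every }x\in A\text{ there is }\xi\in A_0\text{ with }F(x)\cap V\subset F(\xi)+\eta B_Y.$$

Clearly $\chi(A\cup A')\le\max\{\chi(A),\chi(A')\}$.

**Assumption (H)** The space $X$ is Asplund, $F$ is closed, $F(x)$ is convex for $x\in U$, and one of the following holds.

- **(H1)** $Y$ is Asplund.
- **(H2)** $\chi(A)=0$ for all $A\subset U$.
- **(H3)** $X$ has convexity exponent $p$, and $\chi(A)\le\omega(\operatorname{diam}A)$ for all bounded $A\subset U$, where $\omega$ is a modulus with
$$\int_0^1\Big(\frac t{\omega(t)}\Big)^p\frac{dt}t=\infty. \tag{2.2}$$

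*Remark 2.1* The following facts come directly from the definition of $\chi$.

(a) (H2) holds, for a small $U$, if $\dim X<\infty$ and $F$ is Hausdorff upper semicontinuous near $x_0$.

(b) The bound in (H3) holds if $F(x)\cap V\subset F(x')+\omega(\|x-x'\|)B_Y$ for all $x,x'\in U\cap\operatorname{dom}F$.

(c) Let $F(x)=f_1(x)+f_2(x)-K$ on a closed set $\Omega$, and $F(x)=\emptyset$ elsewhere. If $f_1$ has modulus of continuity $\omega$ and $f_2(\Omega\cap U)$ is relatively compact, then $\chi(A)\le\omega(\operatorname{diam}A)$. If moreover $f_1=0$, then $\chi(A)=0$.

(d) (H) passes from $F$ to $G(x):=F(x)\times F(x)$, with $V\times V$ and $2\omega$ in place of $V$ and $\omega$.

## 3 A multiplier rule for arbitrary ranges

**Theorem 3.1** *Assume* (H). *Let $\rho:Y\to\mathbb R$ be convex and Lipschitz, and let $m>0$. Suppose that $\bar\pi=(\bar x,\bar v)\in U\times V$ is a local minimizer of $\rho(v)+m\|x-\bar x\|$ on $\operatorname{gph}F$. Then for every $\varepsilon>0$ there are*
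$$(x,v)\in\operatorname{gph}F\cap B(\bar\pi,\varepsilon),\qquad y^*\in\partial_\varepsilon\rho(\bar v),\qquad x^*\in D^*_\varepsilon F(x,v)(y^*)$$
*with $\|x^*\|\le m+\varepsilon$.*

*Proof.* Let $L$ be a Lipschitz constant of $\rho$, and put $M=\partial_\varepsilon\rho(\bar v)$. This is a nonempty, convex, weak\* compact subset of $LB_{Y^*}$, and

$$\partial\rho(v)\subset M\quad\text{whenever }2L\|v-\bar v\|\le\varepsilon. \tag{3.1}$$

Under (H1), the result follows from (3.1) and the fuzzy sum rule in $X\times Y$.

Assume now (H2) or (H3), and suppose that the conclusion fails for some $\varepsilon$. Put
$$\mu=m+\varepsilon/4,\qquad\mu'=m+\varepsilon/2,\qquad K=4\mu'/\varepsilon,\qquad s_M(w)=\max_{y^*\in M}\langle y^*,w\rangle.$$
Choose $r\in(0,\varepsilon/2)$ with $\operatorname{cl}B(\bar\pi,r)\subset U\times V$. Call $(\pi,t)$ *admissible* if $\pi=(x,v)\in\operatorname{gph}F$, $t>0$ and $\|\pi-\bar\pi\|+(K+2)t<r$. The letters $J,J'$ denote nonempty finite subsets of $M$.

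*Step 1. For every admissible $(\pi,t)$ and every $J$, there is $(u,w)$ with*
$$\|u\|\le1,\qquad\|w\|\le K,\qquad\pi+t(u,w)\in\operatorname{gph}F,\qquad\max_{y^*\in J}\langle y^*,w\rangle\le-\mu.$$

Choose $\kappa>0$ with $\kappa\log|J|\le(\mu'-\mu)t$, and set
$$\psi(v')=\kappa\log\sum_{y^*\in J}\exp\big(\langle y^*,v'-v\rangle/\kappa\big).$$
This function is Fréchet differentiable, its derivatives lie in $\operatorname{conv}J\subset M$, and it majorizes each $\langle y^*,\cdot-v\rangle$ with $y^*\in J$.

Let $n(u,w)=\max\{\|u\|,\|w\|/K\}$. Apply Ekeland's principle to $\psi$ on $\{\pi'\in\operatorname{gph}F:n(\pi'-\pi)\le t\}$, starting at $\pi$, with the metric $\mu'n$. We obtain $\pi'=(x',v')$ with
$$\psi(v')+\mu'n(\pi'-\pi)\le\kappa\log|J|.$$
If $n(\pi'-\pi)<t$, then $\pi'$ satisfies the assumption of Lemma 2.1 with $y^*=\psi'(v')$ and constants $\mu'$, $\varepsilon/2$. That lemma, with $\gamma=\varepsilon/2$, gives the conclusion we have excluded. Hence $n(\pi'-\pi)=t$ and $\psi(v')\le-\mu t$. Take $(u,w)=(\pi'-\pi)/t$.

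*Step 2. A class of moves that can be concatenated.* Put $\Lambda=LK+\mu$, and fix $\eta\in(0,1)$ with $\eta(1+4\Lambda)<\varepsilon/4$. For admissible $(\pi,t)$, let $\mathcal S_J(\pi,t)$ consist of the triples $(u,w,b)\in B_X\times Y\times[0,1]$ with $\pi+t(u,w)\in\operatorname{gph}F$ and

$$\|w\|\le K+\eta(1-b),\qquad\max_{y^*\in J}\langle y^*,w\rangle\le-\mu+\eta(1-b),\qquad s_M(w)\le-\mu+\eta+\Lambda b. \tag{3.2}$$

Thus $b$ bounds the failure of $w$ to be a descent direction for all of $M$ at once. The sets $\mathcal S_J(\pi,t)$ decrease as $J$ grows. By Step 1, each contains a triple with $b=1$.

Let $(\pi,2t)$ be admissible, $(u_1,w_1,b_1)\in\mathcal S_J(\pi,t)$ and $\pi_1=\pi+t(u_1,w_1)$. Then $(\pi_1,t)$ is admissible. Since the conditions (3.2) are convex, the midpoint of $(u_1,w_1,b_1)$ and any triple of $\mathcal S_J(\pi_1,t)$ belongs to $\mathcal S_J(\pi,2t)$.

*Step 3. Put $\zeta=\eta^2/(2L+2)$. Let $\Sigma\subset\mathcal S_J(\pi,t)$ consist of triples with $b\ge\eta$, and let it meet $\mathcal S_{J'}(\pi,t)$ for every $J'\supset J$. If $A=\{x+tu:(u,w,b)\in\Sigma\}$ satisfies $\chi(A)<\zeta t$, then $\mathcal S_J(\pi,t)$ contains a triple with $b=0$.*

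Take a finite set $A_0\subset\operatorname{cl}A$ as in the definition of $\chi$, with error $\zeta t$. For $\xi\in A_0$, the set
$$Z_\xi=\{w: v+tw\in F(\xi),\ \|w\|\le K+\eta\}$$
is convex. For each $(u,w,b)\in\Sigma$ we have $\|w\|\le K+\eta-\eta^2$, so $w$ lies within $\zeta$ of a point of some $Z_\xi$.

We claim that one $\xi\in A_0$ satisfies

$$\inf_{w\in Z_\xi}\langle y^*,w\rangle\le-\mu+\eta-\eta^2/2\quad\text{for all }y^*\in M. \tag{3.3}$$

Otherwise choose, for each $\xi$, some $y^*_\xi\in M$ violating (3.3). Let $J'$ contain $J$ and all the $y_\xi^*$, and take a triple in $\Sigma\cap\mathcal S_{J'}(\pi,t)$. The corresponding point $\tilde w\in Z_\xi$ satisfies
$$\langle y^*_\xi,\tilde w\rangle\le-\mu+\eta-\eta^2+L\zeta\le-\mu+\eta-\eta^2/2,$$
a contradiction.

By (3.3) and the minimax theorem, some $w\in Z_\xi$ has $s_M(w)\le-\mu+\eta$. Since $\|\xi-x\|\le t$, the triple $((\xi-x)/t,w,0)$ lies in $\mathcal S_J(\pi,t)$.

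*Step 4. For all small $t$, the set $\mathcal S_J(\bar\pi,t)$ contains a triple with $b\le4\eta$.*

Under (H2), apply Step 3 to the set of triples with $b=1$.

Under (H3), take $\Phi$ and $c$ from Definition 2.1, and call $b+\eta\Phi(u)$ the *cost* of $(u,w,b)$. Let $\lambda(t)$ be the supremum, over all $J$ and all $\pi$ with $(\pi,t)$ admissible, of the infimum of the cost on $\mathcal S_J(\pi,t)$. Then $0\le\lambda(t)\le1+\eta$. For small $t$, define $\sigma(t)$ by $\omega(t\sigma(t))=\zeta t/2$. We show that

$$\lambda(2t)\le\max\Big\{\lambda(t)-\frac{\eta c}2\sigma(t)^p,\ \frac{\lambda(t)}2+\eta\Big\}. \tag{3.4}$$

Fix an admissible $(\pi,2t)$, a set $J$ and $\theta>0$. Choose $(u_1,w_1,b_1)\in\mathcal S_J(\pi,t)$ of cost less than $\lambda(t)+\theta$, and let $\pi_1$ be as in Step 2. Let $\Sigma$ be the set of triples in $\mathcal S_J(\pi_1,t)$ of cost less than $\lambda(t)+\theta$. It meets $\mathcal S_{J'}(\pi_1,t)$ for every $J'\supset J$. There are three cases.

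- Some triple of $\Sigma$ has $u\notin E(u_1,\sigma(t))$. Its midpoint with $(u_1,w_1,b_1)$ costs at most $\lambda(t)+\theta-\eta c\,\sigma(t)^p/2$.
- Some triple of $\Sigma$ has $b<\eta$. It costs less than $2\eta$, so the midpoint costs at most $(\lambda(t)+\theta)/2+\eta$.
- Neither happens. Then the set $A$ of Step 3, formed at $(\pi_1,t)$, is a finite union of sets of diameter at most $t\sigma(t)$. Hence $\chi(A)\le\zeta t/2$, and Step 3 gives a triple of cost at most $\eta$. The bound of the second case applies again.

Letting $\theta\downarrow0$ proves (3.4).

Fix a small $t_0$, and put $t_k=2^{-k}t_0$ and $s_k=t_k\sigma(t_k)$. Then $s_k\downarrow0$, and $\omega\ge\zeta t_k/4$ on $[s_{k+1},s_k]$. Therefore
$$\int_{s_{k+1}}^{s_k}\Big(\frac s{\omega(s)}\Big)^p\frac{ds}s\le\frac1p\Big(\frac{4\sigma(t_k)}\zeta\Big)^p,$$
and (2.2) gives $\sum_k\sigma(t_k)^p=\infty$. If $\lambda(t_0)>3\eta$, then (3.4) yields inductively
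$$\lambda(t_{k+1})\ge\lambda(t_k)+\eta\min\{c\,\sigma(t_{k+1})^p/2,\ 1\}.$$
This is impossible, since $\lambda$ is bounded. Hence $\lambda(t_0)\le3\eta$, and Step 4 follows.

*Step 5. Conclusion.* The triple from Step 4 satisfies $\|w\|\le K+1$ and $s_M(w)\le-\mu+\eta(1+4\Lambda)<-m$. Take $g\in\partial\rho(\bar v+tw)$. For small $t$ we have $g\in M$ by (3.1), so
$$\rho(\bar v+tw)+m\|tu\|\le\rho(\bar v)+t\langle g,w\rangle+mt<\rho(\bar v).$$
This contradicts the minimality of $\bar\pi$. □

**Corollary 3.1** *Assume* (H). *Let $\rho\ge0$ be convex and Lipschitz, let $\mu>0$ and $(x,v)\in\operatorname{gph}F$. Suppose that*
$$W=\{(\bar x,\bar v)\in\operatorname{gph}F:\rho(\bar v)+\mu\|\bar x-x\|\le\rho(v)\}\subset U\times V.$$
*Then for every $\varepsilon>0$ there are $(\bar x,\bar v)\in W$, $g\in\partial_\varepsilon\rho(\bar v)$, $(x',v')\in\operatorname{gph}F\cap B((\bar x,\bar v),\varepsilon)$ and $x^*\in D^*_\varepsilon F(x',v')(g)$ with $\|x^*\|\le\mu+\varepsilon$.*

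*Proof.* Put $\gamma=\varepsilon/2$. Ekeland's principle gives $(\bar x,\bar v)\in W$ minimizing $\rho+\gamma\|\cdot-\bar v\|+\mu\|\cdot-\bar x\|$ on $\operatorname{gph}F$. Apply Theorem 3.1, with accuracy $\gamma$, to $\rho+\gamma\|\cdot-\bar v\|$. Then use the inclusion $\partial_\gamma(\rho+\gamma\|\cdot-\bar v\|)(\bar v)\subset\partial_\gamma\rho(\bar v)+\gamma B_{Y^*}$ of convex analysis. □

## 4 Coderivative characterizations of regularity relative to a cone

Let $G(x)=F(x)\times F(x)$. Following [6, 7], let $T(C,\delta)$ be the set of pairs $(y_1^*,y_2^*)$ such that
$$\|y_1^*\|\le1+\delta,\qquad\|y_1^*+y_2^*\|=1,\qquad\langle y_1^*,a\rangle\le\delta,\qquad|\langle y_2^*,a\rangle|\le\delta$$
for some $a\in C\cap S_Y$. With the convention $\inf\emptyset=+\infty$, define

$$\alpha_C:=\lim_{\delta\downarrow0}\inf\left\{\|x^*\|:\ \begin{array}{l}(x,v)\in\operatorname{gph}F\cap B((x_0,y_0),\delta),\\ (y^*,0)\in T(C,\delta),\ x^*\in D^*_\delta F(x,v)(y^*)\end{array}\right\},$$

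$$\beta_C:=\lim_{\delta\downarrow0}\inf\left\{\|x^*\|:\ \begin{array}{l}(x,v_1,v_2)\in\operatorname{gph}G\cap B((x_0,y_0,y_0),\delta),\\ (y_1^*,y_2^*)\in T(C,\delta),\ x^*\in D^*_\delta G(x,v_1,v_2)(y_1^*,y_2^*)\end{array}\right\}.$$

Since $D^*_\delta F(x,v)(y^*)\subset D^*_\delta G(x,v,v)(y^*,0)$, we have $\beta_C\le\alpha_C$.

**Theorem 4.1** *Let $X$ be an Asplund space and $Y$ a Banach space. Let $F:X\rightrightarrows Y$ be closed and convex-valued near $x_0$, with $y_0\in F(x_0)$. Assume one of* (H1), (H2), (H3). *Then, for every cone $C\neq\{0\}$:*

(i) *$F$ is metrically regular relative to $C$ at $(x_0,y_0)$ if and only if $\alpha_C>0$;*

(ii) *$\operatorname{reg}_CF(x_0,y_0)\le1/\beta_C$;*

(iii) *$\operatorname{reg}_YF(x_0,y_0)=1/\alpha_Y$.*

*Remark 4.1* Under (H1), the fuzzy sum rule places every $\delta$-normal within $3\delta$ of a Fréchet normal at a nearby point. As $T(C,\delta)$ is bounded, $\alpha_C$ and $\beta_C$ are then unchanged if $D_\delta^*$ is replaced by the Fréchet coderivative. So (ii) contains [6, Theorem 5.1].

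Formula (5.5) of [6] has an absolute value also around $\langle y_1^*,a\rangle$. We use the one-sided inequality, which appears in [7] and is the one obtained in the proof in [6]. This reading is necessary. For $X=Y=\mathbb R$, $F\equiv\{0\}$ and $C=\mathbb R_+$, the two-sided set is empty when $\delta<1/2$, although $F$ is not regular relative to $C$.

For the proof we use the open cones
$$\Gamma(\delta):=\{w\ne0:\ d(w/\|w\|,C\cap S_Y)<\delta\}.$$
For $\delta<1/2$ we have $C(\delta)\setminus\{0\}\subset\Gamma(3\delta)$.

**Lemma 4.1** *Let $F(x)$ be convex, $\delta\in(0,1/2)$, $v\in F(x)$ and $y\in(F(x)+C(\delta))\setminus F(x)$. Then some $z\in F(x)$ satisfies $y-z\in\Gamma(5\delta)$ and $\|y-z\|\le(1+1/\delta)\|y-v\|$.*

*Proof.* Write $y=z_0+\lambda w$ with $z_0\in F(x)$ and $w\in\Gamma(3\delta)\cap S_Y$, and put $r=\|y-v\|$. If $\lambda\le r/\delta$, take $z=z_0$. Otherwise take $z=(1-\theta)v+\theta z_0$ with $\theta=r/(\delta\lambda)$. Then $y-z=(r/\delta)(w+e)$ with $\|e\|\le\delta$, and the normalization of $w+e$ lies within $2\delta$ of $w$. □

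For $w\in S_Y$ and $P\ge1$, define the penalty
$$q(e):=\min_{s\ge0}\{P\|e+sw\|+s\}.$$
It is sublinear, $\|e\|\le q(e)\le P\|e\|$, and $q(-w)=1$. Hence every $g\in\partial_\varepsilon q(e)$ satisfies $\|g\|\le P$, $\langle g,w\rangle\ge-1$ and $\langle g,e\rangle\ge q(e)-\varepsilon$. Let $s$ attain the minimum, and put $h=e+sw$. Then
$$q(e)-\langle g,e\rangle=(P\|h\|-\langle g,h\rangle)+s(1+\langle g,w\rangle),$$
and both terms on the right are nonnegative. So

$$\|h\|\le q(e)/P,\qquad0\le s(1+\langle g,w\rangle)\le\varepsilon. \tag{4.1}$$

**Lemma 4.2** *Assume* (H), *and let $\alpha_C>0$ and $\tau>1/\alpha_C$. There are $\delta_1,r_1>0$ such that $d(x,F^{-1}(y))\le\tau\|y-v\|$ whenever*
$$(x,v)\in\operatorname{gph}F\cap B((x_0,y_0),r_1),\qquad y-v\in\Gamma(\delta_1),\qquad\|y-v\|<r_1.$$

*Proof.* Fix $\mu\in(1/\tau,\alpha_C)$. Choose $\delta_1$ such that the infimum defining $\alpha_C$ exceeds $\mu$ at $\delta=\delta_1$.

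Let $(x,v)\in\operatorname{gph}F$ be close to $(x_0,y_0)$. Let $y=v+\lambda w$ with $w\in\Gamma(\delta_1)\cap S_Y$ and $\lambda>0$ small. We first show that

$$\inf\{d(y,F(\bar x)):\|\bar x-x\|\le\lambda/\mu\}=0. \tag{4.2}$$

Suppose that this infimum is $\theta>0$. Apply Corollary 3.1 to $\rho=q(\cdot-y)$ with $P=\max\{1,2\lambda/\theta\}$. Here $\rho(v)=\lambda$. The points of $W$ satisfy $\|\bar x-x\|\le\lambda/\mu$ and $\|\bar v-y\|\le\lambda$. They therefore lie as close to $(x_0,y_0)$ as we need, independently of $P$.

In (4.1) with $e=\bar v-y$, we have $\|h\|\le\theta/2$, and hence $s\ge\theta/2$. Thus $\langle g,w\rangle\le-1+2\varepsilon/\theta$. For small $\varepsilon$ it follows that $(g/\|g\|,0)\in T(C,\delta_1)$, and $\|x^*\|/\|g\|\le\mu+o(1)$ as $\varepsilon\downarrow0$. This contradicts the choice of $\delta_1$ and proves (4.2).

Now choose $\vartheta\in(0,1/2)$ with $\mu(1-2\vartheta)\ge1/\tau$, and start an iteration at $(x,v)$. Given an iterate $(x^k,v^k)\in\operatorname{gph}F$ with $e_k=y-v^k\in\Gamma(\delta_1)$, apply (4.2) to the target $y-\vartheta e_k$. Since $\Gamma(\delta_1)$ is open, we obtain $(x^{k+1},v^{k+1})\in\operatorname{gph}F$ with
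$$\|x^{k+1}-x^k\|\le\|e_k\|/\mu,\qquad e_{k+1}\in\Gamma(\delta_1),\qquad\|e_{k+1}\|\le2\vartheta\|e_k\|.$$
If $r_1$ is small, the iterates stay in the region where (4.2) holds. They converge to a point $(u,y)\in\operatorname{gph}F$ with $\|u-x\|\le\tau\|y-v\|$. □

*Proof of Theorem 4.1.* **Necessity in (i).** Let (1.2) hold with constants $\tau$ and $\delta'\in(0,1)$. Take $(x,v)\in\operatorname{gph}F$ near $(x_0,y_0)$, $x^*\in D^*_\delta F(x,v)(y^*)$ and $w\in C(\delta')$. Apply (1.2) to $y=v+tw$, insert the resulting points of the graph into the definition of a $\delta$-normal, and let $t\downarrow0$. This gives

$$-\langle y^*,w\rangle\le\|w\|\big(\tau\|x^*\|+\delta(1+\tau)\big). \tag{4.3}$$

Suppose that $\|y^*\|=1$ and $\langle y^*,a\rangle\le\delta$ for some $a\in C\cap S_Y$. All vectors $w\in a+(\delta'/2)B_Y$ belong to $C(\delta')$, so (4.3) yields
$$\delta'/2-\delta\le2\big(\tau\|x^*\|+\delta(1+\tau)\big).$$
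Hence $\alpha_C\ge\delta'/(4\tau)$. If $C=Y$, every unit vector $w$ is allowed in (4.3), and we get $\alpha_Y\ge1/\tau$.

**Sufficiency in (i), and (iii).** Take $\tau$ and $\delta_1<1$ as in Lemma 4.2, and put $\delta=\delta_1/5$. Let $(x,y)$ be close to $(x_0,y_0)$, with $y\in F(x)+C(\delta)$ and with $d(y,F(x))$ small and positive. Apply Lemma 4.1 with $\|y-v\|$ close to $d(y,F(x))$, and then Lemma 4.2 at $(x,z)$. This gives (1.2) with the constant $\tau(1+1/\delta)$.

If $C=Y$, then $\Gamma(\delta_1)=Y\setminus\{0\}$, and Lemma 4.2 itself gives $\operatorname{reg}_YF(x_0,y_0)\le\tau$. Together with the previous paragraph, this proves (i) and (iii).

**Proof of (ii).** Let $0<\mu<\beta_C$. Since $\alpha_C\ge\beta_C$, Lemma 4.2 applies with $\tau=1/\mu$ and provides $\delta_1$. Choose $\delta<\min\{\delta_1/5,1/2\}$ such that the infimum defining $\beta_C$ exceeds $\mu$ at $12\delta$. Fix $\kappa\in(0,\delta)$.

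Let $v,z\in F(x)$ and $y=z+\lambda w$, with $\lambda>0$ and $w\in\Gamma(5\delta)\cap S_Y$. Put $R=\|y-v\|+\kappa\lambda$. We claim that, if $(x,y)$ is close to $(x_0,y_0)$ and $R$ is small, then

$$\inf\{d(y,F(\bar x)):\|\bar x-x\|\le R/\mu\}=0. \tag{4.4}$$

Suppose that this infimum is $\theta>0$. Apply Corollary 3.1 to $G$ at $(x,v,z)$, with
$$\rho(v_1,v_2)=\|v_1-y\|+\kappa\,q(v_2-y),\qquad P=\max\{1,2R/(\kappa\theta)\}.$$
We have $\rho(v,z)=R$. So the points of $W$ satisfy $\|\bar x-x\|\le R/\mu$, $\|\bar v_1-y\|\le R$ and $\|\bar v_2-y\|\le R/\kappa$, and are as close to $(x_0,y_0,y_0)$ as we need.

For each $\varepsilon$ we obtain $(\bar x,\bar v_1,\bar v_2)\in W$, a multiplier $(g_1,g_2)$ and a vector $x^*$, all bounded as $\varepsilon\downarrow0$. Both $\|\bar v_1-y\|$ and $\|\bar v_2-y\|$ are at least $\theta$. Write $\bar v_2-y=h-sw$ as in (4.1). Then $\|h\|\le\theta/2$ and $s\ge\theta/2$. As $\varepsilon\downarrow0$, the subgradient inequalities give
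$$\|g_1\|\le1,\qquad\langle g_1,\bar v_1-y\rangle\ge\|\bar v_1-y\|-o(1),$$
$$\langle g_2,\bar v_2-y\rangle\ge-o(1),\qquad\langle g_2,w\rangle=-\kappa+o(1).$$
The convexity of the values, through (2.1) in each component, gives
$$\langle g_1,\bar v_2-\bar v_1\rangle\ge-o(1),\qquad\langle g_2,\bar v_1-\bar v_2\rangle\ge-o(1).$$

These relations have two consequences. First, $\langle g_1,h-sw\rangle\ge\theta-o(1)$, so $\langle g_1,w\rangle<0$ for small $\varepsilon$. Second,
$$\langle g_1+g_2,\bar v_1-y\rangle\ge\|\bar v_1-y\|-o(1),$$
so $N:=\|g_1+g_2\|\ge1-o(1)$.

Put $y_i^*=g_i/N$. Then $\|y_1^*\|\le1+o(1)$ and $\|y_2^*\|\le2+o(1)$. For $a\in C\cap S_Y$ with $\|a-w\|<5\delta$, we get
$$\langle y_1^*,a\rangle\le5\delta+o(1),\qquad|\langle y_2^*,a\rangle|\le\kappa+10\delta+o(1).$$
Thus $(y_1^*,y_2^*)\in T(C,12\delta)$ for small $\varepsilon$, while $\|x^*\|/N\le\mu+o(1)$. This contradicts the choice of $\delta$ and proves (4.4).

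Finally, let $(x,y)$ be close to $(x_0,y_0)$, with $y\in F(x)+C(\delta)$ and with $d(y,F(x))$ small and positive. Take $v\in F(x)$ with $r=\|y-v\|$ close to $d(y,F(x))$. Lemma 4.1 gives $z\in F(x)$ with $y=z+\lambda w$, $w\in\Gamma(5\delta)\cap S_Y$ and $\lambda\le(1+1/\delta)r$.

For small $\eta\in(0,\lambda)$, apply (4.4) to the target $y-\eta w$. We obtain $(\bar x,\bar v)\in\operatorname{gph}F$ with
$$\|\bar x-x\|\le(r+\eta+\kappa\lambda)/\mu,\qquad y-\bar v\in\Gamma(5\delta),\qquad\|y-\bar v\|\le2\eta.$$
By Lemma 4.2, $d(\bar x,F^{-1}(y))\le2\eta/\mu$. Letting $\eta\downarrow0$ and $r\to d(y,F(x))$, we find
$$\operatorname{reg}_CF(x_0,y_0)\le\big(1+\kappa(1+1/\delta)\big)/\mu.$$
Now let $\kappa\downarrow0$ and $\mu\uparrow\beta_C$. □

For constraint systems we obtain a test in terms of the data, which extends [6, Corollary 5.2] to the ranges allowed by (H).

**Corollary 4.1** *Let $f:X\to Y$ be continuous, let $K\subset Y$ be closed and convex, and let $f(x_0)\in K$. Suppose that $F=f-K$ satisfies* (H) *at $(x_0,0)$. Let $m,\delta>0$ be such that $\|x^*\|\ge m$ whenever*
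$$x\in B(x_0,\delta),\quad k\in K\cap B(f(x_0),\delta),\quad y^*\in N_0(K,k),\quad(y^*,0)\in T(C,\delta),\quad x^*\in D^*_\delta f(x)(y^*).$$
*Then $\operatorname{reg}_CF(x_0,0)\le1/m$.*

*Proof.* Consider data from the definition of $\beta_C$ at a level $\varepsilon<1$. Write $v_i=f(x)-k_i$ and $y^*=y_1^*+y_2^*$. Varying $x$ with $k_1,k_2$ fixed shows that $x^*\in D^*_{2\varepsilon}f(x)(y^*)$. By (2.1), and since $\|k_1-k_2\|\le\varepsilon$ and $\|y_2^*\|\le3$,
$$\langle y^*,k-k_1\rangle\le2\varepsilon\|k-k_1\|+4\varepsilon\qquad(k\in K).$$
Ekeland's principle and the convex sum rule give $k\in K$ with $\|k-k_1\|\le2\sqrt\varepsilon$ and $d(y^*,N_0(K,k))\le2\varepsilon+2\sqrt\varepsilon$. Replace $y^*$ by a nearby unit vector of $N_0(K,k)$. For small $\varepsilon$ the hypothesis applies, so $\|x^*\|\ge m$. Hence $\beta_C\ge m$. □

## 5 Sharpness of the integral condition

Let $\mathbf 1$ be the constant sequence in $\ell_\infty$, and $\ell_\infty^+$ the positive cone.

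**Theorem 5.1** *Let $X$ contain an isomorphic copy of $\ell_p$, $1<p<\infty$. Let $\omega$ be a modulus for which the integral in* (2.2) *is finite. Then there is $f:X\to\ell_\infty$ with $f(0)=0$ and $\|f(x)-f(x')\|\le\omega(\|x-x'\|)$ such that $F=f+\ell_\infty^+$ has the following properties.*

(i) *At $(0,0)$, $\alpha_C\ge\beta_C>0$ for every cone $C\neq\{0\}$.*

(ii) *$F^{-1}(-s\mathbf 1)=\emptyset$ for all $s>0$. In particular, $F$ is not metrically regular at $(0,0)$ relative to any cone containing $-\mathbf 1$.*

*Proof.* We may assume $\omega(1)=1$. It suffices to construct $f$ with modulus $24\omega$, since (i) and (ii) survive multiplication of $f$ by a positive constant.

*Step 1. A tree.* Let $\mathcal T$ be the countable set of right-continuous step functions $\varphi:[0,|\varphi|)\to\{0,1\}$, where the length $|\varphi|\in[0,1]$ and the finitely many jump points are dyadic rationals. It includes the empty function $o$. Let $\varphi\wedge\psi$ be the length of the longest common initial part of $\varphi$ and $\psi$. Then
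$$d(\varphi,\psi)=|\varphi|+|\psi|-2(\varphi\wedge\psi)$$
is a metric. The functions
$$h_\psi(\varphi)=\varphi\wedge\psi-|\varphi|=\tfrac12\big(|\psi|-|\varphi|-d(\varphi,\psi)\big)$$
are $1$-Lipschitz, take values in $[-1,0]$, and vanish at $o$ and at $\psi$.

For dyadic $r\in(0,1-|\varphi|]$, let $\varphi^0$ and $\varphi^1$ extend $\varphi$ over a further length $r$ by the constants $0$ and $1$. At most one of them has a longer common part with $\psi$ than $\varphi$ has, and the gain is at most $r$. Hence

$$h_\psi(\varphi^0)+h_\psi(\varphi^1)\le2h_\psi(\varphi)-r\qquad(\psi\in\mathcal T). \tag{5.1}$$

*Step 2. An embedding.* For $k\ge1$, define $s_k$ by $\omega(s_k)=2^{-k}$, and put $c_k=s_k/\omega(s_k)$. By concavity, $s_k\le2^{-k}$ and $t/\omega(t)$ is nondecreasing. The finiteness of the integral therefore gives $\sum c_k^p<\infty$.

Let $\Lambda_k(s)=\max\{0,\min\{s,3\cdot2^{-k}-s\}\}$. Define $j:\mathcal T\to\ell_p(\mathbb N\times\mathcal T)$ as follows. The coordinate $(k,\xi)$ of $j\varphi$ equals $c_k\Lambda_k(|\varphi|-|\xi|)$ if $\xi$ is an initial part of $\varphi$ with $|\xi|\in2^{-k}\mathbb Z$. All other coordinates vanish.

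As $\varphi$ is prolonged, at most three coordinates of level $k$ vary at any moment, each with speed $c_k$. Thus
$$\|j\varphi^i-j\varphi\|\le3\|(c_k)\|_p\,r.$$

Let $\varphi\ne\psi$ and $|\varphi|\ge|\psi|$. Put $D=|\varphi|-\varphi\wedge\psi\ge d(\varphi,\psi)/2$, and choose $k\ge1$ with $2\cdot2^{-k}\le D<4\cdot2^{-k}$. There is an initial part $\xi$ of $\varphi$ with $|\xi|\in2^{-k}\mathbb Z$ and $2^{-k}\le|\varphi|-|\xi|<2\cdot2^{-k}$. It is not an initial part of $\psi$. Comparing the coordinates $(k,\xi)$ gives $\|j\varphi-j\psi\|\ge c_k2^{-k}=s_k$, and so

$$d(\varphi,\psi)\le8\,\omega(\|j\varphi-j\psi\|). \tag{5.2}$$

After composing $j$ with a linear embedding that does not decrease norms, we may assume that it takes values in $X$. Then (5.2) still holds, and $\|j\varphi^i-j\varphi\|\le c_0r$ for some constant $c_0$.

*Step 3. The mapping.* Put $\Omega=\operatorname{cl}j(\mathcal T)$. Adding a distance term to McShane's extension formula [12], define $f=(f_\psi)_{\psi\in\mathcal T}$ by
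$$f_\psi(x)=\inf_{\varphi\in\mathcal T}\big\{h_\psi(\varphi)+8\omega(\|x-j\varphi\|)\big\}+16\,\omega(d(x,\Omega)).$$
Since $\omega$ is subadditive, $f$ maps $X$ into $\ell_\infty$ with modulus $24\omega$. By (5.2), $f_\psi(j\varphi)=h_\psi(\varphi)$, and in particular $f(0)=0$. Moreover,
$$f_\psi(x)\ge-8\omega(\|x-j\psi\|)+16\omega(d(x,\Omega)).$$
Hence $\sup_\psi f_\psi(x)\ge0$ for every $x$, which proves (ii).

*Step 4. There is $\kappa>0$ such that, for every $x$ near $0$, there are arbitrarily small $r>0$ and points $x^i\in X$, $w^i\in\ell_\infty$ $(i=0,1)$ with*

$$\|x^i-x\|\le\kappa r,\qquad\|w^i\|\le\kappa r,\qquad f(x^i)\le f(x)+w^i,\qquad w^0+w^1\le-r\mathbf 1. \tag{5.3}$$

Suppose first that $x\in\Omega$. For a small dyadic $r$, choose $\varphi$ with $\|x-j\varphi\|\le r$ and $\|f(x)-f(j\varphi)\|\le r/4$. By (5.2), $|\varphi|\le1/2$ when $x$ is near $0$. Put $x^i=j\varphi^i$ and $w^i=f(x^i)-f(x)$. Then $\|x^i-x\|\le(1+c_0)r$ and $\|w^i\|\le5r/4$, and (5.1) gives $w^0+w^1\le-(r/2)\mathbf 1$.

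Suppose next that $D=d(x,\Omega)\in(0,1/2)$, and let $0<r<D$. Move $x$ by the distance $r$ towards a point of $\Omega$ at distance at most $D+r/4$. The resulting point $x'$ satisfies $d(x',\Omega)\le D-3r/4$. Put $\Delta=\omega(D+r)-\omega(D)$. By concavity, the infimum in $f_\psi$ increases by at most $8\Delta$, while the last term decreases by at least $12\Delta$. Also $\Delta\ge\vartheta r$, where $\vartheta=\omega(2)-\omega(1)>0$. Take $x^0=x^1=x'$ and $w^0=w^1=-4\vartheta r\mathbf 1$.

In both cases, rescaling $r$ gives (5.3).

*Step 5. Proof of* (i). Let $x$ be near $0$, let $x^*\in D^*_\delta G(x,v_1,v_2)(y_1^*,y_2^*)$, and suppose that $y^*=y_1^*+y_2^*$ has norm one. Given $e\in B_{\ell_\infty}$, replace $w^0$ in (5.3) by the larger vector $-w^1-re$. Both points $(x^i,v_1+w^i,v_2+w^i)$ belong to $\operatorname{gph}G$ and lie within $(3\kappa+2)r$ of $(x,v_1,v_2)$.

Add the two $\delta$-normal inequalities at these points, divide by $r$, and let $r\downarrow0$. We get
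$$\langle y^*,e\rangle\le2\kappa\|x^*\|+2\delta(3\kappa+2).$$
Taking the supremum over $e$ and letting $\delta\downarrow0$ yields $\beta_C\ge1/(2\kappa)$. □

Theorems 4.1 and 5.1 together give the exact threshold.

**Corollary 5.1** *Let $X$ be an Asplund space that has convexity exponent $p$ and contains an isomorphic copy of $\ell_p$. For a modulus $\omega$, the following statements are equivalent.*

(i) *For every Banach space $Y$, every cone $C\ne\{0\}$ in $Y$, and every closed convex-valued $F:X\rightrightarrows Y$ satisfying $\chi(A)\le\omega(\operatorname{diam}A)$ near a point of its graph, the condition $\beta_C>0$ implies metric regularity relative to $C$ at that point.*

(ii) *Condition* (2.2) *holds.*

*Remark 5.1* Corollary 5.1 applies to infinite-dimensional Hilbert spaces with $p=2$, to $\ell_q$ with $p=q$, and to $L_q[0,1]$ with $p=\max\{2,q\}$, where $1<q<\infty$. In these spaces, a modulus equal to $t\log^\theta(1/t)$ near $0$, with $\theta\ge0$, is admissible exactly when $\theta\le1/p$. No Hölder modulus $t^\theta$ with $0<\theta<1$ is admissible.

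## References

1. A. V. Arutyunov, E. R. Avakov, and A. F. Izmailov. Directional regularity and metric regularity. *SIAM J. Optim.*, 18:810–833, 2007.
2. K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115:463–482, 1994.
3. J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 56:222–230, 1986.
4. F. H. Clarke and Yu. S. Ledyaev. Mean value inequalities in Hilbert space. *Trans. Amer. Math. Soc.*, 344:307–324, 1994.
5. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.
6. Huynh Van Ngai, Nguyen Huu Tron, and M. Théra. Metric regularity relative to a cone. *Vietnam J. Math.*, 47, 2019. Statement numbers refer to the manuscript version.
7. Huynh Van Ngai and M. Théra. Directional metric regularity of multifunctions. *Math. Oper. Res.*, 40:969–991, 2015.
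8. A. D. Ioffe. On regularity concepts in variational analysis. *J. Fixed Point Theory Appl.*, 8:339–363, 2010.
9. A. D. Ioffe. *Variational Analysis of Regular Mappings*. Springer, 2017.
10. A. Jourani and L. Thibault. Metric regularity for strongly compactly Lipschitzian mappings. *Nonlinear Anal.*, 24:229–240, 1995.
11. B. R. Kloeckner. Yet another short proof of Bourgain's distortion estimate for embedding of trees into uniformly convex Banach spaces. *Israel J. Math.*, 200:419–422, 2014.
12. E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.
13. B. S. Mordukhovich. *Variational Analysis and Generalized Differentiation I*. Springer, 2006.
14. B. S. Mordukhovich and T. T. A. Nghia. Nonsmooth cone-constrained optimization with applications to semi-infinite programming. *Math. Oper. Res.*, 39:301–324, 2014.
15. G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20:326–350, 1975.
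16. S. Rolewicz. On Δ-uniform convexity and drop property. *Studia Math.*, 87:181–191, 1987.
17. M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.
18. R. Tessera. Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces. *Comment. Math. Helv.*, 86:499–535, 2011.
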